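\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\congest}{\textsc{congest}}
\newcommand{\local}{\textsc{local}}
\newcommand{\MC}{\textsc{mincost}}
\newcommand{\MX}{\textsc{max}}
\DeclareMathOperator{\deal}{deal}
\DeclareMathOperator{\load}{load}

\title{Optimal Distributed Approximation of\\ Constraint Satisfaction Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the distributed approximability of the Minimum Cost Constraint Satisfaction Problem for every fixed finite constraint language. Hypergraph vertex cover is one problem in this family. Let $n$ denote the number of variables and $\Delta$ the maximum degree. Either every constant ratio takes $\Theta(n)$ rounds in the \local{} model, or the language has a computable integer threshold $h$. If $h=1$, an optimal solution is found in $O(1)$ rounds. If $h\ge2$, every constant ratio above $h$ is achieved by a deterministic \congest{} algorithm in $O(\log\Delta/\log\log\Delta)$ rounds, which is optimal in terms of $\Delta$. Every constant ratio strictly between $1$ and $h$ takes $\Theta(\log n)$ randomized \local{} rounds.

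We also find the threshold of every Maximum Constraint Satisfaction Problem over a finite language. It is the best ratio obtained by rounding the variables of the basic linear program independently, all by one fixed rule. Constant ratios below it are achieved in expectation in $O(1)$ rounds, and those strictly between it and $1$ take $\Theta(\log n)$ rounds.

The lower bounds assume that nodes share no random bits, and the thresholds are in general not integrality gaps. For example, the threshold for unweighted vertex cover is $f$ even in $f$-partite hypergraphs whose partition is given. For bipartite graphs, this raises the $1+\delta$ bound of G\"o\"os and Suomela to the optimal $2-\eps$. The main tool is a fixed-point argument that turns a local algorithm into an oblivious rounding rule.
\end{abstract}

\section{Introduction}
A \emph{constraint language} $\Gamma$ is a finite set of relations over a finite domain $D$. An instance of the Minimum Cost Constraint Satisfaction Problem, $\MC(\Gamma)$, consists of $n$ variables, constraints that apply relations of $\Gamma$ to tuples of variables, and a cost function $c_v:D\to\{0,\ldots,W\}$ for each variable $v$. The task is to satisfy all the constraints at minimum total cost. When $\Gamma$ consists of the disjunction of $f$ bits, this is weighted vertex cover in hypergraphs of rank $f$. Other languages give multi-cover, labeling, cut and scheduling problems.

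The network has a node for each variable and for each constraint, and a link for each occurrence of a variable in a constraint. Every variable has at most $\Delta$ occurrences. Rounds are synchronous. Messages are unbounded in the \local{} model and have $O(\log n)$ bits in the \congest{} model, where we assume $\Delta,W=n^{O(1)}$. A randomized algorithm uses \emph{private} random bits and always outputs a feasible solution. Its ratio is measured in expectation.

Ben-Basat, Even, Kawarabayashi and Schwartzman~\cite{BEKS19} obtained ratio $f+\eps$ for hypergraph vertex cover in the optimal $O(\log\Delta/\log\log\Delta)$ rounds. We ask which other problems have such an algorithm, and what ratio it can reach. We answer both questions for every language.

\subsection{Related work}
\paragraph{Covering algorithms.}
Kuhn, Moscibroda and Wattenhofer~\cite{KMW16} proved that constant approximations of vertex cover need $\Omega(\log\Delta/\log\log\Delta)$ rounds. This was matched for graphs in~\cite{BCS17} and for hypergraphs of constant rank in~\cite{BEKS19}. General covering programs are treated in~\cite{KMW06,KY11}. Network decompositions give ratio $1+\eps$ for covering integer programs in about $\log n$ \local{} rounds~\cite{CL23}.

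\paragraph{Inapproximability.}
An argument of Trevisan shows that ratio $2-\eps$ for vertex cover needs $\Omega(\log n)$ rounds in general graphs (see~\cite{GS14}). It compares a bipartite graph with a non-bipartite one, and therefore says nothing when the bipartition is given. For that case G\"o\"os and Suomela~\cite{GS14} ruled out ratio $1+\delta$ for some small $\delta>0$, already at degree $3$. The dependence on $\eps$ for ratio $1+\eps$ is studied in~\cite{FFK21}. Local optimization problems were recently classified on directed cycles~\cite{BKMSS26}. We know of no previous classification of local approximability in general networks.

\paragraph{Constraint satisfaction.}
Under the Unique Games Conjecture, integrality gaps give the polynomial-time thresholds of maximum CSPs~\cite{Rag08} and of strict monotone CSPs~\cite{KMTV11}. The gap of the basic linear program is the threshold of maximum CSPs for constant-time algorithms in bounded degree~\cite{Yos11} and for multi-pass streaming~\cite{FMW25}. It is still open which problems $\MC(\Gamma)$ have polynomial-time constant approximations~\cite{DHL25,KZ26}. Exact satisfiability in anonymous networks is classified in~\cite{BD21}.

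\subsection{Our contributions}
A \emph{list instance} has, instead of costs, a list $L_v\subseteq D$ of allowed values for each variable. The variable is \emph{listed} if $L_v\neq D$. A \emph{critical tree} is an unsatisfiable list instance whose network is a tree, and which becomes satisfiable if any one constraint is deleted or the list of any one listed variable is reset to $D$. We say that $\Gamma$ has \emph{finite type} if it has finitely many critical trees. In this case let
\[
h(\Gamma)\triangleq\text{the largest number of listed variables in a critical tree.}
\]
A single variable with an empty list is a critical tree, so $h(\Gamma)\ge1$.

\begin{theorem}\label{thm:main}
Fix a language $\Gamma$ and a constant $\rho>1$, and let $h=h(\Gamma)$ when it is defined.
\begin{enumerate}
\item If $\Gamma$ does not have finite type, then a $\rho$-approximation of $\MC(\Gamma)$ takes $\Theta(n)$ \local{} rounds.
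\item If $h=1$, then a deterministic \congest{} algorithm finds an optimal solution in $O(1)$ rounds.
\item If $2\le h<\rho$, then a deterministic \congest{} algorithm finds a $\rho$-approximation in $O(\log\Delta/\log\log\Delta)$ rounds. No \local{} algorithm does so in $o(\log\Delta/\log\log\Delta)$ rounds.
\item If $\rho<h$, then the randomized \local{} complexity of a $\rho$-approximation is $\Theta(\log n)$.
\end{enumerate}
The lower bounds hold for randomized algorithms and for costs in $\{0,1\}$. Those in Parts 1 and 4 hold with $\Delta$ bounded by a constant that depends on $\Gamma$ and $\rho$.
\end{theorem}

Both the type of $\Gamma$ and $h(\Gamma)$ are computable (Section~\ref{sec:reductions}). The theorem leaves open the ratio exactly $h$, and the best dependence on $n$ in Part 3 (see~\cite{DP26}). Part 4 rests on the following result.

\begin{theorem}\label{thm:partite}
For every $f\ge2$ and $\eps>0$ there is a constant $d$ such that the following holds. Consider unweighted $f$-partite $f$-uniform hypergraphs of degree at most $d$, in which every vertex knows its side. A \local{} algorithm needs $\Omega(\log n)$ rounds to output a vertex cover whose expected size is at most $f-\eps$ times the number of non-isolated vertices in the side that has the fewest of them.
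\end{theorem}

Each side is a cover, so ratio $f-\eps$ is ruled out. In contrast, the integrality gap of these hypergraphs is at most $f/2$~\cite{Lov75}. Privacy of the random bits is essential: in a bipartite graph, one shared random threshold rounds a fractional cover without loss.

Our last result concerns the problem $\MX(\Phi)$ of maximizing a weighted sum of payoff functions taken from a finite set $\Phi$. Section~\ref{sec:max} defines a number $\gamma(\Phi)$, the best ratio of an independent rounding rule for the basic linear program.

\begin{theorem}\label{thm:max}
Fix $\Phi$ and a constant $0<\rho<1$. If $\rho<\gamma(\Phi)$, then a randomized \congest{} algorithm achieves ratio $\rho$ for $\MX(\Phi)$ in $O(1)$ rounds. If $\rho>\gamma(\Phi)$, then the randomized \local{} complexity of ratio $\rho$ is $\Theta(\log n)$, even on unweighted instances of bounded degree.
\end{theorem}

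\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|lccl|}
\hline
problem & integrality gap & local threshold & optimal time on the easy side\\
\hline
vertex cover, rank $f$ & $f$ & $f$ & $\Theta(\log\Delta/\log\log\Delta)$ \cite{BEKS19,KMW16}\\
vertex cover, bipartition given & $1$ & $\mathbf{2}$ & $\Theta(\log\Delta/\log\log\Delta)$\\
vertex cover, $f$-partition given & $f/2$ & $\boldsymbol{f}$ & $\Theta(\log\Delta/\log\log\Delta)$\\
precedence constraints, $k\ge3$ slots & $1$ & $\boldsymbol{\lceil k/2\rceil}$ & $\Theta(\log\Delta/\log\log\Delta)$\\
Max-SAT with clauses $x$, $\neg x$, $x\to y$ & $1$ & $\mathbf{3/4}$ & $O(1)$\\
\hline
\end{tabular}}
\caption{Some thresholds. Bold entries are determined in this work. Beating a threshold by a constant requires $\Omega(\log n)$ rounds.}
\end{table}

\subsection{Tools and techniques}
\paragraph{Critical trees.}
Finite type is a list version of finite duality~\cite{NT00,LLT07}, and Section~\ref{sec:problem} uses the methods of Feder and Vardi~\cite{FV98}. Duality has been used for approximation before, for example in~\cite{DK13}. Here it turns $\MC(\Gamma)$ into vertex cover in a hypergraph of rank $h$ whose hyperedges are the occurrences of critical trees.

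\paragraph{Our algorithm.}
We adapt the raise/stuck scheme of~\cite{BEKS19}. A link may carry polynomially many hyperedges, so they cannot be simulated one by one. We change the update rule so that every dual increment has a product form. Loads are then computed by dynamic programming.

\paragraph{The challenge.}
The usual lower bound compares a random lift of an instance with a lift that has a planted solution. This method stops at the integrality gap, because an algorithm may inspect the local statistics of its input and choose a rounding rule that suits them. The minimax theorem does not remove this freedom. It would require a common random choice of the rule, which the nodes cannot make.

\paragraph{Fixed points.}
We draw the input from a product distribution with parameter $p$. On a random lift, the algorithm acts like an independent rounding rule, and this rule depends \emph{continuously} on $p$. Brouwer's theorem then gives a parameter that is a worst case for the very rule it induces. A one-dimensional continuity argument already appears in~\cite{GS14}. The fixed-point version is what yields exact thresholds.

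\section{Problem Formulation}\label{sec:problem}
The problem $\MC(\Gamma)$ is defined as follows.

\medskip
\begin{tabular}{ll}
\textbf{Input:} & A satisfiable set of $\Gamma$-constraints on variables $V$, and costs $c_v$.\\
\textbf{Output:} & An assignment $x:V\to D$ that satisfies every constraint.\\
\textbf{Objective:} & Minimize $\sum_v c_v(x(v))$. The minimum is denoted by $\opt$.
\end{tabular}

\medskip\noindent
The language is fixed, $r$ is its largest arity, and hidden constants may depend on $\Gamma$ and $\eps$. Nodes have unique identifiers and know $n$ and the bound $\Delta\ge3$. In lower bounds, we pad instances with isolated variables to the required size.

A list instance $J$ \emph{maps} to a list instance $I$ if its variables and constraints can be sent to variables and constraints of $I$, preserving relations and positions, so that the list of each image is contained in the list of its preimage. Solutions of $I$ then pull back to solutions of $J$. Every unsatisfiable tree can be \emph{pruned} to a critical tree that maps to it, by deleting constraints, resetting lists and keeping an unsatisfiable component.

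\begin{claim}\label{claim:diam}
$\Gamma$ has finite type if and only if its critical trees have bounded diameter.
\end{claim}
\begin{proof}
Let $v$ be a variable of a critical tree. For each constraint $C$ on $v$, the tree without $C$ has a solution. Its value at $v$ lies in $L_v$ and extends to every branch at $v$ except the branch through $C$. These values are distinct for distinct $C$. Hence $v$ has at most $|D|$ occurrences, and there are finitely many critical trees of each diameter.
\end{proof}

\begin{lemma}\label{lemma:duality}
Let $\Gamma$ have finite type. If no critical tree maps to a list instance $I$, then $I$ is satisfiable. Moreover, a solution is found deterministically in $O(1)$ rounds with messages of $O(1)$ bits.
\end{lemma}
\begin{proof}
Choose $\ell$ so that any two variables of a critical tree are joined by a path with at most $\ell$ constraints.

\emph{Propagation.} Let $S_v^0=L_v$. Let $S_v^{k+1}$ consist of the values $a\in L_v$ such that, for each occurrence of $v$, the relation has a tuple with $a$ in that position and with its other entries in the sets $S^k$ of the corresponding variables. Equivalently, $S^k_v$ is the set of root values in solutions of the depth-$k$ unfolding $U_v^k$ of $I$ at $v$. This unfolding is a tree that maps to $I$. By pruning it must be satisfiable, so $S_v^k\ne\emptyset$.

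Suppose that $a\in S^\ell_v\setminus S_v^{\ell+1}$. Give the root of $U_v^{\ell+1}$ the list $\{a\}$ and prune. The resulting critical tree does not map to $I$, so it contains the root. It therefore lies inside $U_v^\ell$, which contradicts $a\in S_v^\ell$. Hence the sets $S_v\triangleq S_v^\ell$ are \emph{consistent}: for every constraint $R(v_1,v_2,\ldots)$, the $i$'th projection of $R\cap\prod_jS_{v_j}$ equals $S_{v_i}$. Note that in a tree with consistent sets, any value in $S_v$ extends greedily to a solution.

\emph{Large girth.} We show that $I$ is satisfiable if its girth exceeds $4\ell+6$. Take a variable $v$ and a value $a\in S_v$, and set $L_v=\{a\}$. Suppose that a critical tree now maps to the instance. Its image contains $v$, so it lies in the ball of radius $2\ell+2$ around $v$. This ball is a tree and has a solution with $v=a$, which pulls back to the critical tree. This is impossible. We can thus fix the variables one at a time. In the end the lists are consistent singletons, and they form a solution.

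\emph{The general case.} Define a list instance $P$ with one variable for each nonempty $S\subseteq D$. The list of this variable is $S$, and $P$ has every constraint for which these lists are consistent. Every tree that maps to $P$ is satisfiable, so no critical tree maps to $P$.

By the sparse incomparability lemma~\cite{FV98}, if $P$ is unsatisfiable, then there are unsatisfiable instances of arbitrarily large girth that map to $P$. No critical tree maps to such an instance, which contradicts the previous paragraph. So $P$ has a solution $\psi$, which depends only on $\Gamma$. Each variable $v$ of $I$ computes $S_v$ in $2\ell$ rounds and outputs $\psi(S_v)$.
\end{proof}

\paragraph{Examples.}
For the disjunction of $f$ bits, the only critical tree with a constraint is one clause whose lists are all $\{0\}$. Hence $h=f$. The implication $x\to y$ does not have finite type.

For precedence constraints, let $D=\{1,\ldots,k\}$ and let the relation be $<$. Giving each job its earliest allowed slot fails only along a directed path, so critical trees are directed paths. Every constraint and every list on such a path delays the earliest slot by at least one. With $m$ lists, the last of them is needed only if $2m-1\le k$. The value $m=\lceil k/2\rceil$ is attained on a path of $m$ jobs, by forbidding slot $2i-1$ for job $i$ and also slot $k$ for job $m$. Hence $h=\lceil k/2\rceil$.

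\section{Distributed Approximation Algorithm for MINCOST}\label{sec:alg}
In this section and the next, $\Gamma$ has finite type, $h=h(\Gamma)$, and $\eps\in(0,1]$ is a constant.

\subsection{The Obstruction Hypergraph}
We may assume that $\min_ac_v(a)=0$, since subtracting the minimum only makes approximation harder. Let $0=c^0<c^1<\cdots$ be the distinct values of $c_v$. For each $i\ge1$, the variable $v$ owns an \emph{item} $u=(v,i)$ with
\[
L_u\triangleq\{a\in D: c_v(a)<c^i\},\qquad w(u)\triangleq c^i-c^{i-1}.
\]
An assignment \emph{violates} $u$ if $x(v)\notin L_u$. Its cost equals the total weight of the items it violates.

The items are the vertices of a hypergraph $H$. A hyperedge is specified by three choices:
\begin{itemize}
\item a critical tree $K$;
\item a map of the variables and constraints of $K$ into the instance that preserves relations and positions;
\item for each listed variable $t$ of $K$, an item $u$ that is owned by the image of $t$ and has $L_u\subseteq L_t$.
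\end{itemize}
The hyperedge consists of the chosen items, of which there are at most $h$. It is nonempty because the instance is satisfiable. An item may appear in a hyperedge several times, and all sums and products below count multiplicities. Each item has at most $M=\Delta^{O(1)}$ appearances, where $M$ is determined by $\Gamma$ and $\Delta$.

\subsection{Parameters and Variables}
\begin{itemize}
\item Let $\beta\triangleq\eps/h$, $\alpha\triangleq\lceil\sqrt{\log\Delta}\,\rceil+1$, and $T\triangleq\lceil\log_\alpha(M\Delta)+h\alpha/\beta\rceil$.
\item The \emph{scale} of an item is $\lambda(u)\triangleq\lfloor\log_\Delta w(u)\rfloor$. The scale of a hyperedge is $\lambda(e)\triangleq\min_{u\in e}\lambda(u)$.
\item $X$ is the set of items that have joined the cover.
\item $s_i(u)$ is the number of iterations before iteration $i$ in which $u$ was stuck.
\end{itemize}
If $e$ is disjoint from $X$ at the start of iteration $i$, define
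\begin{equation}\label{eq:deal}
\deal_i(e)\triangleq\frac{\beta}{M}\cdot\Delta^{\lambda(e)}\cdot\alpha^{i}\cdot\prod_{u\in e}\alpha^{-s_i(u)}.
\end{equation}
Otherwise, $\deal_i(e)\triangleq0$. Let $\load_i(u)\triangleq\sum_{e\ni u}\deal_i(e)$.

\subsection{Algorithm MINCOST}
\begin{enumerate}
\item Initialization. Set $X\gets\emptyset$.
\item For $i=0$ to $T-1$, every item $u\notin X$ does the following.
\begin{enumerate}
\item Compute $\load_i(u)$.
\item If $\load_i(u)>\beta w(u)/\alpha$, then $u$ is \emph{stuck} in this iteration.
\item If $\sum_{j\le i}\load_j(u)\ge w(u)$, then $u$ joins $X$.
\end{enumerate}
\item\label{step:lists} Each variable takes the smallest list among its items outside $X$, or the list $D$ if there is no such item. Solve this list instance by Lemma~\ref{lemma:duality}.
\end{enumerate}

\paragraph{Execution in \congest.}
Appendix~\ref{app:congest} computes the loads in $O(1)$ rounds.

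\section{Algorithm Analysis}
\subsection{Feasibility and Approximation Ratio}
\begin{claim}\label{claim:reduction}
$H$ has a cover of weight at most $\opt$. If $X$ is any cover of $H$, then Step~\ref{step:lists} returns a feasible assignment of cost at most $w(X)$.
\end{claim}
\begin{proof}
A feasible assignment violates an item of every hyperedge, since otherwise it would pull back to a solution of a critical tree. So the items violated by an optimal assignment form a cover.

If a critical tree mapped to the list instance of Step~\ref{step:lists}, it would give a hyperedge disjoint from $X$. Hence Lemma~\ref{lemma:duality} applies. The lists of a variable are nested, so the solution violates only items of $X$.
\end{proof}

\begin{claim}\label{claim:load}
$\load_i(u)\le\beta w(u)$ for every item $u$ and every $0\le i\le T$.
\end{claim}
\begin{proof}
For $i=0$, each of the at most $M$ deals is at most $\beta w(u)/M$. If $u$ is stuck in iteration $i$, then by~\eqref{eq:deal} no deal at $u$ increases. Otherwise $\load_i(u)\le\beta w(u)/\alpha$, and each deal grows by a factor of at most $\alpha$.
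\end{proof}

\begin{claim}\label{claim:ratio}
$w(X)\le(h+\eps)\cdot\opt$.
\end{claim}
\begin{proof}
Let $\delta(e)=\sum_{i<T}\deal_i(e)$. An item receives no load after joining $X$. By Claim~\ref{claim:load}, $\sum_{e\ni u}\delta(e)\le(1+\beta)w(u)$ for every item $u$. Summing over the cover from Claim~\ref{claim:reduction} gives $\sum_e\delta(e)\le(1+\beta)\opt$. Finally,
\[
w(X)\le\sum_{u\in X}\sum_{e\ni u}\delta(e)\le h\sum_e\delta(e)\le (h+\eps)\cdot\opt.\qedhere
\]
\end{proof}

\subsection{Communication Rounds Analysis}
\begin{lemma}\label{lemma:rounds}
After $T=O(\log\Delta/\log\log\Delta)$ iterations, $X$ covers $H$.
\end{lemma}
\begin{proof}
The bound on $T$ follows from $M=\Delta^{O(1)}$ and the choice of $\alpha$. Suppose that $e$ is still uncovered. Every stuck iteration gives an item $u$ a load of more than $\beta w(u)/\alpha$. Hence $s_T(u)<\alpha/\beta$ for all $u\in e$. By~\eqref{eq:deal},
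\[
\deal_T(e)\ge\frac\beta M\cdot\Delta^{\lambda(e)}\cdot\alpha^{T-h\alpha/\beta}\ge\beta\Delta^{\lambda(e)+1}.
\]
The lightest item of $e$ has weight less than $\Delta^{\lambda(e)+1}$, which contradicts Claim~\ref{claim:load}.
\end{proof}

This proves the upper bound in Part 3 of Theorem~\ref{thm:main}. If $h=1$, then all hyperedges are singletons. The items with $\load_0(u)>0$ then form the minimum cover, which proves Part 2. In Part 1, each connected component is solved after collecting it in $O(n)$ rounds. The upper bound in Part 4 is standard and appears in Appendix~\ref{app:log}.

\section{Lower Bounds}
Throughout this section, a list is encoded by the cost function that is $0$ on the list and $1$ outside it.

\subsection{Reductions from Critical Trees}\label{sec:reductions}
\begin{claim}
If $\Gamma$ does not have finite type, then every finite ratio requires $\Omega(n)$ rounds.
\end{claim}
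\begin{proof}
By Claim~\ref{claim:diam}, for every $\ell$ some critical tree $K$ contains a path
\[
C_0,\ v_0,\ C_1,\ v_1,\ \ldots,\ C_\ell,\ v_\ell,\ C_{\ell+1}.
\]
Keep only $C_1,\ldots,C_\ell$ and their variables. Give each such variable $v$ the list of values that extend to its component in $K-\{C_1,\ldots,C_\ell\}$. The resulting \emph{chain} $I$ is unsatisfiable, has degree at most $2$, and has at most $r\ell$ variables. A solution of $K-C_0$ shows that the instance $I'$, obtained by resetting the list of $v_0$, is satisfiable. So is the instance $I''$ obtained by resetting the list of $v_\ell$.

On $I'$ and $I''$ we have $\opt=0$, so the algorithm respects all lists with probability $1$. Run it on $I$, $I'$ and $I''$ with the same identifiers and random bits. If it takes fewer than $\ell-1$ rounds, then for each constraint, the views of all its variables in $I$ agree with those in $I'$, or they all agree with those in $I''$. The output on $I$ is therefore a solution of $I$, a contradiction.
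\end{proof}

Chains also make the classification effective. Record four sets at each inner variable $v_i$. Two are the values that extend to the left and lie in the list of $v_i$, with and without the list of $v_0$. The other two are the values that extend to the right, with and without the list of $v_\ell$. If $\ell=16^{|D|}+2$, then two records coincide. Repeating the segment between them gives arbitrarily long unsatisfiable chains in which both end lists are needed, and these prune to critical trees of unbounded diameter. So $\Gamma$ has finite type exactly when no such chain of this length exists. In that case the diameter of its critical trees is explicitly bounded, and they can be enumerated.

\begin{claim}
If $\Gamma$ has finite type and $h\ge2$, then every constant ratio requires $\Omega(\log\Delta/\log\log\Delta)$ rounds.
\end{claim}
\begin{proof}
Let $t_1,t_2$ be listed variables of a critical tree $K$. Let $Q$ be the set of pairs of values that they take in solutions of $K$ when their two lists are reset. By criticality there are $a\in L_{t_1}$, $b\in L_{t_2}$ and values $a',b'$ with $(a',b),(a,b')\in Q$. Since $K$ is unsatisfiable, $(a,b)\notin Q$.

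We claim that $(a',b')\in Q$. Otherwise $Q$ is a bijection between $\{a,a'\}$ and $\{b,b'\}$. Give $t_1$ and $t_2$ these two lists, and glue $2\ell$ copies of $K$ in a row, alternately at $t_2$ and at $t_1$. All copies of $t_1$ must then be equal. Give the first of them the list $\{a\}$ and the last the list $\{a'\}$. This tree is unsatisfiable, and both end lists survive pruning. For large $\ell$ this contradicts finite type.

Given a graph $G$, create variables $(v,1)$ and $(v,2)$ for each vertex $v$. For each ordered pair $(u,v)$ of neighbors, add a copy of $K$ with $t_1=(u,1)$ and $t_2=(v,2)$. Given a vertex cover $C$, assign $a',b'$ to the variables of the vertices in $C$, and $a,b$ to the others. This extends to a feasible assignment of cost at most $2|C|$.

Conversely, a feasible assignment violates a list in every copy of $K$. For a violation at $(v,i)$ select $v$, and for a violation at any other variable select one endpoint of the corresponding edge. This gives a vertex cover no larger than the cost. So ratio $\rho$ for $\MC(\Gamma)$ gives ratio $2\rho$ for vertex cover, with constant overhead in rounds and degree. By~\cite{KMW16}, any constant expected ratio for vertex cover requires $\Omega(\log\Delta/\log\log\Delta)$ rounds.
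\end{proof}

\begin{claim}
Theorem~\ref{thm:partite} implies the lower bound in Part 4 of Theorem~\ref{thm:main}.
\end{claim}
\begin{proof}
Let $K$ be a critical tree with listed variables $t_1,\ldots,t_h$. Replace each hyperedge $(v_1,\ldots,v_h)$ of an $h$-partite hypergraph by a copy of $K$, identifying $t_i$ with $v_i$. In any feasible assignment, the vertices that violate their lists form a cover. For each $i$, some assignment to $K$ satisfies all the constraints and violates only the list of $t_i$. Using it in every copy shows that $\opt$ is at most the number of non-isolated vertices in side $i$. The node of each hyperedge simulates its copy of $K$.
\end{proof}

\subsection{Random Lifts and Fixed Points}
A \emph{template} consists of a finite set $\mathcal V$ of variable types and a finite set $\mathcal C$ of constraint types. Each $\tau\in\mathcal C$ has a scope $(\tau_1,\tau_2,\ldots)$ of at most $r$ variable types, with repetitions allowed. It also has a payoff function $F_\tau$ with values in $[0,1]$.

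A \emph{$(d,N)$-lift} has the variables $\mathcal V\times[N]$. For each $\tau$, each $k\in[d]$ and each position $i$, it uses a permutation $\pi_{\tau,k,i}$ of $[N]$. For each $j\in[N]$ it has a constraint of type $\tau$ whose $i$'th variable is $(\tau_i,\pi_{\tau,k,i}(j))$. Its degree is at most $r|\mathcal C|d$.

In a \emph{uniform} lift, the permutations are independent and uniform. In a \emph{blocked} lift they are independent, and each is uniform subject to mapping the blocks of a prescribed partition of $[N]$ onto prescribed blocks. We require every block to have size $\Omega(N)$. A uniform lift is a blocked lift with a single block.

Each node independently receives a \emph{label}, which consists of an identifier uniform in $[N^3]$, a random string, and a bit that says whether the node is \emph{present}. The probability of being present depends only on the type of the node. The identifiers are distinct with probability $1-o(1)$.

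In all lifts, the nodes of a given type have the same tree of non-backtracking walks. We call this tree, with independent labels, the \emph{model tree} of the type. Below, the template and $d$ are fixed and $N\to\infty$. All $o(1)$ terms are uniform in the algorithm and in the presence probabilities.

\begin{lemma}\label{lemma:local}
There is a constant $c>0$ such that the following holds in a blocked lift. Let $Y\in[0,1]$ be a function of the labeled ball of radius $t\le c\log N$ around a node. With probability $1-o(1)$, the average of $Y$ over the nodes of a given type is within $o(1)$ of its expectation in the model tree.
\end{lemma}
\begin{proof}
Choose $c$ so that a ball has at most $N^{1/4}$ links. Expose the balls around two distinct nodes link by link. Each new link ends at a node that is uniform among $\Omega(N)$ candidates, so it meets a known node with probability $O(N^{-3/4})$. Thus the two balls are disjoint trees with probability $1-O(N^{-1/2})$. In that event they are independent samples of the model tree up to radius $t$. The lemma follows from Chebyshev's inequality.
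\end{proof}

For distributions $\nu_1,\nu_2,\ldots$ on $D$, let $\bar F(\nu_1,\nu_2,\ldots)$ denote the expectation of $F$ when its arguments are drawn independently from them. If $\nu$ assigns a distribution to each variable type, we write $\bar F_\tau(\nu)$ for $\bar F_\tau(\nu(\tau_1),\nu(\tau_2),\ldots)$. For an assignment $x$ to a lift, let $\nu_x$ give the empirical distribution of $x$ on each type.

\begin{lemma}\label{lemma:mixing}
For every template and $\delta>0$ there is a $d$ such that the following holds. Suppose that constraints of type $\tau$ are present with probability $p_\tau$. With probability $1-o(1)$, every assignment $x$ to a uniform lift satisfies
\[
\Big|\frac1{dN}\sum_{C\text{ present}}F_C(x)-\sum_\tau p_\tau\bar F_\tau(\nu_x)\Big|\le\delta.
\]
\end{lemma}
\begin{proof}
For a fixed $x$, the second term is the expectation of the first. Expose the values of the permutations and the presence bits one at a time. There are at most $(r+1)|\mathcal C|dN$ steps. Each changes the conditional expectation of the sum by at most $2$, because two outcomes for a value of a permutation can be coupled by a transposition. By Azuma's inequality and a union bound, the failure probability is at most
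\[
2|D|^{|\mathcal V|N}\exp\Big(-\frac{\delta^2dN}{8(r+1)|\mathcal C|}\Big).
\]
This is $o(1)$ when $d$ is a large enough constant.
\end{proof}

The last ingredient is the following standard consequence of Brouwer's theorem. The proof is Nash's~\cite{Nash51}.

\begin{lemma}\label{lemma:fixed}
Let $g_1,\ldots,g_k$ be continuous real functions on the simplex of probability vectors in $\mathbb R^k$. There is a vector $p$ such that $g_i(p)=\max_jg_j(p)$ whenever $p_i>0$.
\end{lemma}
\begin{proof}
Let $\bar g=\sum_ip_ig_i(p)$ and $b_i=\max\{0,g_i(p)-\bar g\}$. Take a fixed point of the map $p_i\mapsto(p_i+b_i)/(1+\sum_jb_j)$. Some $i$ with $p_i>0$ has $b_i=0$, which forces $\sum_jb_j=0$. So no $g_j(p)$ exceeds the average $\bar g$, and the lemma follows.
\end{proof}

\subsection{Putting it Together}
\begin{proof}[Proof of Theorem~\ref{thm:partite}]
Let $\delta=\eps/(2f^2)$. Use the template with $D=\{0,1\}$, variable types $1,\ldots,f$, and a single constraint type with scope $(1,\ldots,f)$, whose payoff is the conjunction of its arguments. Take $d$ from Lemma~\ref{lemma:mixing} with error $\delta^f/2$. All constraints are present.

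For a probability vector $s\in\mathbb R^f$, let a vertex of side $i$ be present with probability
\[
p_i(s)\triangleq\max\{1-fs_i,\ 1/f\}.
\]
Some $s_i$ is at least $1/f$, so $\min_ip_i(s)=1/f$. The input hypergraph has all the vertices of a uniform lift, and those hyperedges whose vertices are all present. Parallel hyperedges are merged.

Consider an algorithm that runs in $(c/2)\log N$ rounds, with ports ordered by identifiers. The output of a vertex is a function of its labeled ball of radius $c\log N$ in the lift. (We extend this function arbitrarily to balls with repeated identifiers.) Let $u_i(s)$ be the probability that the root of the model tree of type $i$ is present and is not chosen. This is a polynomial in $p_1(s),\ldots,p_f(s)$, and hence is continuous in $s$. By Lemma~\ref{lemma:fixed}, we can fix an $s$ that is supported on the indices that maximize $u_i(s)$.

Let $x$ indicate the vertices that are present and not chosen. When the identifiers are distinct, the output is a cover, so the total payoff of $x$ is $0$. Lemmas~\ref{lemma:local} and~\ref{lemma:mixing} give $\prod_iu_i(s)\le\delta^f/2+o(1)$. So for large $N$ there is an index $j$ with $u_j(s)\le\delta$. There are two cases.
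\begin{itemize}
\item If $j$ is a maximizer, then $u_i(s)\le\delta$ for every $i$. Since every $p_i(s)\ge1/f$, we get $\sum_i(p_i(s)-u_i(s))\ge1-f\delta$.
\item Otherwise $s_j=0$ and $p_j(s)=1$. The terms of the same sum are nonnegative, and the $j$'th is at least $1-\delta$.
\end{itemize}
By Lemma~\ref{lemma:local}, with probability $1-o(1)$ the algorithm chooses at least $(1-f\delta-o(1))N$ vertices, while some side has at most $(1/f+o(1))N$ present vertices. Fix a lift, presence bits and distinct identifiers for which this holds with probability $1-o(1)$ over the random strings. On this input, the expected ratio is at least $f-f^2\delta-o(1)>f-\eps$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Approximation of Maximum CSPs}\label{sec:max}
Let $\Phi$ be a finite set of payoff functions on $D$, each of arity at most $r$, with values in $[0,1]$, and not identically zero. In an instance of $\MX(\Phi)$, each constraint $C$ applies some $F_C\in\Phi$ to distinct variables and has a weight $w_C\in\{1,\ldots,W\}$. The objective is to maximize $\sum_Cw_CF_C(x)$. Let $w=\sum_Cw_C$. A uniformly random assignment shows that $\opt=\Omega(w)$.

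\subsection{Independent Rounding Rules}
For distributions $\mu_1,\mu_2,\ldots$ on $D$, let $\hat F(\mu_1,\mu_2,\ldots)$ be the largest expectation of $F$ over all couplings of them. The \emph{basic linear program} assigns a distribution $\mu_v$ to each variable and maximizes $\mathrm{LP}(\mu)\triangleq\sum_Cw_C\hat F_C(\mu)$.

Let $\mathcal M_m$ be the set of distributions on $D$ whose probabilities are multiples of $1/m$. A \emph{rule} is a function $\phi$ from $\mathcal M_m$ to the distributions on $D$. Define
\[
\gamma_m\triangleq\max_\phi\ \min_{F,\mu_1,\mu_2,\ldots}\frac{\bar F(\phi(\mu_1),\phi(\mu_2),\ldots)}{\hat F(\mu_1,\mu_2,\ldots)},
\qquad
\gamma(\Phi)\triangleq\inf_m\gamma_m .
\]
The minimum is over $F\in\Phi$ and $\mu_i\in\mathcal M_m$ for which the denominator is positive.

\paragraph{Example.}
Let $\Phi$ consist of the clauses $x$, $\neg x$ and $x\to y$. This is a minimum cut problem, and its linear program is exact. Identify a distribution with the probability of the value $1$. The rule $\phi(\mu)=1/4+\mu/2$ has ratio $3/4$~\cite{GW94}.

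Conversely, a rule of ratio above $1/2$ has $\phi(0)<1/2<\phi(1)$. So some $\mu$ satisfies $\phi(\mu-1/m)\le1/2\le\phi(\mu)$. On the pair $(\mu,\mu-1/m)$, the implication has $\hat F=1-1/m$ and $\bar F\le3/4$. Hence $\gamma(\Phi)=3/4$.

\subsection{The Algorithm}
\begin{lemma}\label{lemma:maxalg}
For every $m$, a \congest{} algorithm achieves expected ratio $\gamma_m-O(1/m)$ in $O(m^2)$ rounds.
\end{lemma}
\begin{proof}
We use projected supergradient ascent, normalized by the weighted degrees $d_v=\sum_{C\ni v}w_C$. Isolated variables are ignored. By linear programming duality, each $\hat F$ is the minimum of finitely many affine functions. In particular, it is concave and Lipschitz.

Start from the uniform distributions $\mu^1$. In iteration $k=1,\ldots,m^2$, each variable sends the point of $\mathcal M_m$ nearest to $\mu_v^k$. Each constraint replies with the index of an affine function that attains $\hat F_C$ at the points it received. Let $g^k_{C,v}$ be the part of the gradient of this function that belongs to $v$, and let $g_v^k=\sum_Cw_Cg^k_{C,v}$. The next iterate $\mu_v^{k+1}$ is the Euclidean projection of $\mu_v^k+g_v^k/(md_v)$ onto the simplex.

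Let $\mu^*$ be the point masses of an optimal assignment. Since $\|g^k_v\|=O(d_v)$,
\[
\|\mu_v^{k+1}-\mu^*_v\|^2\le\|\mu_v^k-\mu_v^*\|^2-\frac{2}{md_v}\langle g_v^k,\mu_v^*-\mu_v^k\rangle+O(m^{-2}).
\]
Multiply by $d_v$ and sum over $v$ and $k$. As $\sum_vd_v\le rw$, the average over $k$ of $\sum_v\langle g_v^k,\mu^*_v-\mu_v^k\rangle$ is at most $O(w/m)$.

Each chosen affine function dominates $\hat F_C$, and is within $O(1/m)$ of it at $\mu^k$. Therefore
\[
\opt-\mathrm{LP}(\mu^k)\le\sum_v\langle g_v^k,\mu^*_v-\mu_v^k\rangle+O(w/m).
\]
By concavity, the average of the iterates has value at least $\opt-O(w/m)$. Rounding it to $\mathcal M_m$ loses another $O(w/m)$. Finally, each variable applies an optimal rule $\phi$ and samples its value privately. The expected payoff is at least $\gamma_m(\opt-O(w/m))$, and $w=O(\opt)$.
\end{proof}

\subsection{The Matching Lower Bound}
\begin{lemma}\label{lemma:maxlb}
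For every $m$ and $\eps>0$, expected ratio $\gamma_m+\eps$ requires $\Omega(\log n)$ rounds, even on unweighted instances of bounded degree.
\end{lemma}
\begin{proof}
The variable types are the elements of $\mathcal M_m$. There is a constraint type $\tau$ for each tuple $(F,\mu_1,\mu_2,\ldots)$ in the definition of $\gamma_m$. Write $\hat F_\tau>0$ for its denominator. Take $d$ from Lemma~\ref{lemma:mixing} with $\delta=(\eps/2)\min_\tau\hat F_\tau$.

Given a probability vector $p$ on $\mathcal C$, let constraints of type $\tau$ be present with probability $p_\tau$. The input has all the variables of a lift, and those present constraints whose variables are distinct. By Lemma~\ref{lemma:local}, with probability $1-o(1)$ only $o(N)$ constraints repeat a variable.

\emph{Choosing $p$.} Consider an algorithm that runs in $(c/2)\log N$ rounds. Let $\phi_p(\mu)$ be the distribution of its output at the root of the model tree of type $\mu$. Then $\phi_p$ is a rule, and it is a polynomial in $p$. Put
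\[
g_\tau(p)\triangleq\gamma_m\hat F_\tau-\bar F_\tau(\phi_p).
\]
No rule has a ratio above $\gamma_m$, so $\max_\tau g_\tau(p)\ge0$ for every $p$. Fix $p$ as in Lemma~\ref{lemma:fixed}. Then $g_\tau(p)\ge0$ on the support of $p$, and so
\begin{equation}\label{eq:fixed}
\sum_\tau p_\tau\bar F_\tau(\phi_p)\le\gamma_mB,\qquad\text{where }B\triangleq\sum_\tau p_\tau\hat F_\tau .
\end{equation}

\emph{The uniform lift.} Let $A$ be the sum over $\tau$ of the expected payoff that the algorithm collects at the root of the model tree of type $\tau$. An absent root pays $0$. By Lemma~\ref{lemma:local}, in \emph{every} blocked lift the following hold with probability $1-o(1)$: the total payoff is $(A\pm o(1))dN$, and the empirical distributions of the output are within $o(1)$ of $\phi_p$. Applying Lemma~\ref{lemma:mixing} to the uniform lift and using~\eqref{eq:fixed}, we get
\[
A\le\gamma_mB+\delta+o(1)\le(\gamma_m+\eps/2+o(1))B .
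\]

\emph{The planted lift.} The couplings of rational marginals form a rational polytope, so each $\tau$ has a rational optimal coupling $\sigma_\tau$. Let $N$ be a multiple of $m$ and of all their denominators. Fix an assignment $x^*$ whose empirical distribution on each type $\mu$ is $\mu$. For each $\tau$, fix a sequence of $N$ tuples with empirical distribution $\sigma_\tau$.

For every $a\in D$, require $\pi_{\tau,k,i}$ to map the indices of the tuples whose $i$'th entry is $a$ onto the indices $j$ with $x^*(\tau_i,j)=a$. These two sets have the same size, which is $0$ or at least $N/m$. This defines a blocked lift.

With probability $1-o(1)$, the assignment $x^*$ has payoff $(B\pm o(1))dN$ in this lift, while the algorithm has payoff $(A\pm o(1))dN$. Payoffs never exceed $|\mathcal C|dN$. Hence some fixed input with distinct identifiers has expected ratio at most $\gamma_m+\eps/2+o(1)$.
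\end{proof}

Theorem~\ref{thm:max} follows from Lemmas~\ref{lemma:maxalg} and~\ref{lemma:maxlb} and from Appendix~\ref{app:log}. The two lemmas also imply that $\gamma(\Phi)\le\gamma_m\le\gamma(\Phi)+O(1/m)$. So a finite optimization problem gives the threshold to any desired precision.

\appendix
\section{Adaptation to the CONGEST Model}\label{app:congest}
We show how the loads of iteration $i$ are computed. For $0\le j\le\lfloor\log_\Delta W\rfloor+1$, let $z_j(u)=\alpha^{T-s_i(u)}$ if $u\notin X$ and $\lambda(u)\ge j$, and let $z_j(u)=0$ otherwise.

Fix a critical tree $K$, and root it at one of its listed variables. Let $Z_j(u)$ be the sum of $\prod_{u'\in e}z_j(u')$ over the hyperedges $e$ that come from $K$ and have the item $u$ at the root. The difference $Z_j(u)-Z_{j+1}(u)$ sums over the uncovered hyperedges of scale exactly $j$. By~\eqref{eq:deal}, these differences, over all choices of $K$ and its root, determine $\load_i(u)$.

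The sums are computed from the leaves of $K$ to its root.
\begin{enumerate}
\item A constraint node that plays a constraint of $K$ multiplies the values received from the positions of its children. It sends the product to the position of its parent.
\item A variable node that plays a variable $t$ of $K$ adds up, for each child constraint of $t$, the values received over all matching occurrences. It multiplies these sums. If $t$ is listed, it also multiplies by the sum of $z_j(u)$ over its items with $L_u\subseteq L_t$. At the root, the terms of this last sum are kept separate.
\end{enumerate}
This takes $O(1)$ rounds. Since $\alpha^T=\Delta^{O(1)}$, every value is an integer of $O(\log\Delta)$ bits. A link carries $O(1+\log_\Delta W)$ values, and hence $O(\log\Delta+\log W)=O(\log n)$ bits.

\section{Crossing the Threshold in Logarithmic Time}\label{app:log}
For completeness, we recall how exponential shifts~\cite{MPX13} give ratio $1\pm\eps$ in $O(\log n)$ \local{} rounds; see also~\cite{CL23}. Let $\kappa=O(1)$ bound the network distance between two variables of a constraint, and between the owners of two items of a hyperedge of $H$.

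Each variable $z$ draws an exponential random number $r_z$ with a small constant rate $\eta$, capped at $3\ln n/\eta$. Its \emph{score} at $v$ is $r_z-\mathrm{dist}(z,v)$. The \emph{leader} of $v$ is the variable with the best score at $v$, with ties broken by identifiers. The variable $v$ joins the cluster of every $z$ whose score is within $2\kappa$ of the best. Clusters have radius $O(\log n)$, and every variable within distance $\kappa$ of $v$ joins the cluster of the leader of $v$.

Without the cap, $v$ joins more than $k$ clusters with probability at most $(1-e^{-2\kappa\eta})^k$~\cite{EN19}. The cap has an effect with probability at most $n^{-2}$. For small $\eta$ and large $n$, the expected number of clusters that contain $v$ is therefore at most $1+\eps$.

For $\MC(\Gamma)$ of finite type, each cluster computes a minimum cover of the hyperedges of $H$ that it contains. This weighs no more than the part of a global minimum cover that lies in the cluster. So the union is a cover of expected weight at most $(1+\eps)\opt$, and Claim~\ref{claim:reduction} turns it into an assignment.

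For $\MX(\Phi)$, each leader optimizes the constraints all of whose variables it leads. If some variable of a constraint joins only one cluster, then all the variables of that constraint have the same leader. Hence each constraint is ignored with probability at most $\eps$, and the expected payoff is at least $(1-\eps)\opt$.

\end{document}
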